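# Dimension-free ReLU approximation of functions of a manifold projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider targets $f=g\circ\pi_{\mathcal M}$ on a full-dimensional tube around a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. For $\alpha$-Hölder $g$ with $\alpha\le1$, Cloninger and Klock obtained uniform accuracy $\varepsilon$ with ReLU nets of growing depth and $\mathcal O(D\log(D)\log^2(\varepsilon^{-1})\varepsilon^{-d/\alpha})$ nonzero parameters. We remove all logarithms, bound the depth by a constant, and extend the result to higher smoothness. We then determine the role of $D$. In the uniform norm, the factor $D$ is necessary up to a logarithm for nets of bounded depth and polynomially bounded weights. In $L_p(\mu)$, for any distribution $\mu$ on the tube and any finite $p$, it disappears: if $d\ge3$, then $\mathcal O(\varepsilon^{-d/\alpha})$ parameters suffice, with a constant independent of $D$. For large $D$ this order is exact among nets of any depth. As a consequence, the risk of empirical risk minimization depends on $D$ only through $\log D$.

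**Keywords:** ReLU nets, noisy manifold models, ambient dimension, multilevel sampling, minimax rates

## 1 Introduction

The number of parameters that a ReLU net needs to approximate a function on a manifold is governed by the dimension of the manifold [3, 13, 15]. Cloninger and Klock [5] showed that the inputs need not lie on the manifold. They may fill a tube around it, as long as

$$f(x)=g(\pi_{\mathcal M}(x)),\qquad \pi_{\mathcal M}(x)=\operatorname*{argmin}_{v\in\mathcal M}|x-v|. \tag{1}$$

Their main result [5, Theorem 6] has the exponent $d/\alpha$ of a $d$-variate problem. The ambient dimension remains as a factor, because each of the $\varepsilon^{-d/\alpha}$ local pieces of their net stores a tangent space in $\mathbb R^D$.

### 1.1 Main goals

The journal version of [5] suggests that this factor may be unavoidable. We ask whether it is, and find that the answer depends on how the error is measured. We also ask whether the depth has to grow, and what can be gained from additional smoothness of $g$ and $\mathcal M$.

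### 1.2 Motivating examples

**Signals at increasing resolution.** Suppose that signals with $d$ degrees of freedom are perturbed by noise of bounded energy and discretized on finer and finer grids. The geometry stays fixed while $D$ grows. A risk bound with a factor $D$ then becomes vacuous at every fixed sample size.

**Smooth responses.** If $g$ is twice differentiable, one hopes for the exponent $d/2$. Away from the manifold, however, $\pi_{\mathcal M}$ is only as smooth as the field of tangent spaces. The rate must therefore involve both smoothness indices.

### 1.3 Contributions

Under the assumptions of [5], our bounds for accuracy $\varepsilon$ compare as follows.

| Result | Error | Layers | Nonzero parameters |
|---|---|---|---|
| [5] | uniform | $\log(D)\log^2(\varepsilon^{-1})$ | $D\log(D)\log^2(\varepsilon^{-1})\,\varepsilon^{-d/\alpha}$ |
| Theorem 4 | uniform | $\mathcal O(1)$ | $D\,\varepsilon^{-d/\alpha}$ |
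| Theorem 5, $d\ge3$ | $L_p(\mu)$ | $\mathcal O(1)$ | $\varepsilon^{-d/\alpha}$ |
| Theorem 5, $d=2$ | $L_p(\mu)$ | $\mathcal O(1)$ | $\varepsilon^{-2/\alpha}\log^3(\varepsilon^{-1})$ |
| Theorem 5, $d=1$ | $L_p(\mu)$ | $\mathcal O(1)$ | $\min\{\sqrt D\,\varepsilon^{-1/\alpha},\varepsilon^{-2/\alpha}\}$ |

Both theorems also cover higher smoothness. Theorem 7 gives lower bounds that match them, jointly in $D$ and $\varepsilon$, up to logarithms. For large $D$ and $d\neq2$, the $L_p$ entries of the table are matched up to constants. Theorem 8 identifies the minimax regression rate up to logarithms.

### 1.4 Related work

Approximation on low-dimensional domains is treated in [3, 11, 13, 15]. Nagler and Langer [10] give optimal bounds for such domains and for compositions of functions defined on them, with constants that depend on $D$. The inner map in (1) acts on a $D$-dimensional set, so their general bound retains $D$ in the exponent.

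For model (1), Shen, Havrilla, Lai, Cloninger and Liao [16] carry the construction of [5] over to transformers. For $\alpha\le1$ they obtain width $D\varepsilon^{-d/\alpha}$ and a risk bound with a factor $D^2$. Wu and Maggioni [20] give a polynomial-time estimator for links with Lipschitz derivative under further assumptions, with constants polynomial in $D$. Sample bounds free of $D$ are known for the different problem of fitting a manifold to data [7].

Several of our tools are borrowed.

- Locating $\pi_{\mathcal M}(x)$ through tangential residuals is the idea of [5]. Lemma 2 is a variant of their Proposition 13.
- Estimating an inner product by squared-length sampling goes back to [8]. We use it in the form found in [4, 18].
- Our allocation of samples to scales is the multilevel Monte Carlo method of Heinrich and Sindambiwe [9]. The same threshold between smoothness and dimension occurs there.
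- Looking up local polynomial data before doing arithmetic is familiar from [12, 21].

### 1.5 Organization of the paper

Section 2 collects geometric facts and network conventions. Sections 3 and 4 state the approximation and estimation results, which are proved in Sections 5 and 6. Auxiliary lemmas are proved in Section 7.

### 1.6 General notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual vector norms, and $\|\cdot\|$ for the spectral norm. Balls $B_r(z)$ are open. We set $(t)_+=t\vee0$ and $\operatorname{clip}(t)=(t)_+\wedge1$, entrywise for vectors.

For $t>0$, the norm $\|\varphi\|_{C^t}$ bounds the derivatives of order less than $t$ and the $(t+1-\lceil t\rceil)$-Hölder constants of those of order $\lceil t\rceil-1$. Values are measured by $|\cdot|$. In particular, $\|\cdot\|_{C^1}$ is a Lipschitz norm.

The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $p$ and on the model parameters $d,q,\tau,V,R,\alpha,s$ introduced below. They never depend on $D$, $\varepsilon$, $\mu$ or the sample size.

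## 2 Preliminaries

### 2.1 Differential geometry

Let $\mathcal M\subset\mathbb R^D$ be a compact, connected, twice continuously differentiable submanifold of dimension $d\ge1$ without boundary. The columns of $A(v)$ form an orthonormal basis of the tangent space at $v$, and $\Pi(v)=A(v)A(v)^\top$.

The local reach $\tau_{\mathcal M}(v)$ is the distance from $v$ to the set of points that have more than one nearest point in $\mathcal M$. It is 1-Lipschitz. We assume $\tau_{\mathcal M}(v)\ge\tau>0$ for all $v$, and $\operatorname{Vol}(\mathcal M)\le V$. For $q\in(0,1)$, the tube of [5] is

$$\mathcal M(q)=\{v+w:\ v\in\mathcal M,\ \Pi(v)w=0,\ |w|<q\,\tau_{\mathcal M}(v)\},$$

and $\pi_{\mathcal M}(v+w)=v$ on it [5, Lemma 1]. For $v,y\in\mathcal M$, we have by [6, Theorem 4.8] and [2], respectively,

$$|(I-\Pi(v))(y-v)|\le\frac{|y-v|^2}{2\tau_{\mathcal M}(v)},\qquad \|\Pi(v)-\Pi(y)\|\le\frac{|y-v|}{\tau}. \tag{2}$$

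The next two lemmas are proved in Section 7.1.

**Lemma 1.** For $z\in\mathcal M$, the map $v\mapsto A(z)^\top(v-z)$ is injective on $\mathcal M\cap B_{\tau/4}(z)$. Its inverse $\gamma_z$ is defined and 2-Lipschitz on $B_{\tau/8}(0)\subset\mathbb R^d$, and its Jacobian satisfies $\|\gamma_z'\|_{C^1}\le C(d,\tau)$. For $t\le\tau/2$, every $t$-separated subset of $\mathcal M$ has $\lesssim t^{-d}$ points. Moreover, $\operatorname{diam}\mathcal M(q)\lesssim1$.

**Lemma 2.** Let $x\in\mathcal M(q)$, $v=\pi_{\mathcal M}(x)$ and $y\in\mathcal M$. Then

$$(1-q)|y-v|^2\le|x-y|^2-|x-v|^2\le2|y-v|^2. \tag{3}$$

If $|y-v|\le(1-q)\tau/2$, then also

$$|\Pi(y)(x-y)|\ge\tfrac12(1-q)|y-v|. \tag{4}$$

### 2.2 ReLU calculus

A ReLU net $\Phi$ is a composition of $L(\Phi)$ affine maps, with $(\cdot)_+$ applied between consecutive ones. We write $P(\Phi)$ for the number of nonzero weights and biases, and $B(\Phi)$ for their largest modulus. After idle neurons are deleted, the hidden layers have width at most $P(\Phi)$.

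The identity $t=(t)_+-(-t)_+$ passes a number through a layer at constant cost. Hence, at bounded total depth, composing nets and running them in parallel adds their parameter counts up to a constant factor [12]. Clipping, absolute values, and the sorting of boundedly many numbers are exact operations of bounded size.

**Lemma 3** ([10, Theorem 3.1]). Let $\|\varphi\|_{C^t([0,1]^n)}\le1$ and $\eta\in(0,1/2]$. There is a net with at most $C$ layers, at most $C\eta^{-n/t}$ nonzero parameters and weights bounded by $\eta^{-C}$ that approximates $\varphi$ uniformly to accuracy $\eta$. Here $C=C(n,t)$.

This is the cited theorem with its depth parameter equal to one, which gives width $\mathcal O(\eta^{-n/(2t)})$. For integer $t$, mollify $\varphi$ first.

We also use the following covering bound [14, Lemma 5], [17, Lemma 3]. Nets on $[0,1]^D$ with at most $L$ layers and $P$ nonzero parameters, all bounded by $B\ge1$, have uniform covering numbers

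$$\log\mathcal N(\eta)\lesssim PL\log(2BDP/\eta),\qquad 0<\eta\le1. \tag{5}$$

## 3 Approximation theory

### 3.1 Upper bounds

**Model.** Let $s\ge1$ and $0<\alpha\le s+1$. The target is $f=g\circ\pi_{\mathcal M}$ on $\mathcal M(q)\subset[0,1]^D$, where $\mathcal M$ is as in Section 2.1 and $g:\mathcal M\to[0,1]$. For every $z\in\mathcal M$,

$$\|\gamma_z'\|_{C^s}\le R,\qquad\|g\circ\gamma_z\|_{C^\alpha}\le R\qquad\text{on }B_{\tau/8}(0).$$

The case $s=1$, $\alpha\le1$ contains Model 1 of [5]. Indeed, the first condition then follows from Lemma 1. The second follows from Hölder continuity of $g$ in the geodesic metric, since $\gamma_z$ at most doubles lengths.

For $\varepsilon\in(0,1/2]$, let $\delta=\varepsilon^{1/(\alpha\wedge1)}$. This is the accuracy to which the projection must be located. Define

$$\Lambda_\infty=\varepsilon^{-d/\alpha}+D\,\delta^{-d/s},\qquad \Lambda=\varepsilon^{-d/\alpha}+(D\wedge\delta^{-2})^{(1-\frac d{2s})_+}\,\delta^{-d/s}.$$

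Let $\Lambda^+=\Lambda$ if $d\ne2s$, and $\Lambda^+=\Lambda\log^3(\varepsilon^{-1})$ if $d=2s$.

**Theorem 4.** For every target in the model and every $\varepsilon\in(0,1/2]$, there is a ReLU net $\Phi$ with $L(\Phi)\le C$, $P(\Phi)\le C\Lambda_\infty$, $B(\Phi)\le(D/\varepsilon)^C$ and

$$\sup_{x\in\mathcal M(q)}|f(x)-\Phi(x)|\le\varepsilon.$$

The factor $D$ multiplies only the cost of the geometry. For example, $\alpha=1$ and $s=2$ give $\varepsilon^{-d}+D\varepsilon^{-d/2}$ parameters.

**Theorem 5.** Let $p\in[1,\infty)$. For every target in the model and every $\varepsilon\in(0,1/2]$, there is a random ReLU net $\Phi$ such that

$$\sup_{x\in\mathcal M(q)}\mathbb E|f(x)-\Phi(x)|^p\le\varepsilon^p.$$

Every realization takes values in $[0,1]$ and satisfies

$$L(\Phi)\le C,\qquad P(\Phi)\le C\Lambda^+,\qquad B(\Phi)\le(D/\varepsilon)^C. \tag{6}$$

In particular, for every probability measure $\mu$ on $\mathcal M(q)$, some realization has $\|f-\Phi\|_{L_p(\mu)}\le\varepsilon$.

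If $d>2s$, then $\Lambda^+=\varepsilon^{-d/\alpha}+\delta^{-d/s}$ does not involve $D$. In every case, $\Lambda^+$ stays bounded as $D\to\infty$. On finite domains the guarantee can be made uniform.

**Corollary 6.** For every set $\mathcal A\subset\mathcal M(q)$ of $n$ points, there is a net with $L(\Phi)\le C$, $P(\Phi)\le C\Lambda^+\log(2n)$ and $\max_{\mathcal A}|f-\Phi|\le\varepsilon$.

**Proof sketch.** In a chart $\gamma$, the projection of $x$ is the zero of $u\mapsto\gamma'(u)^\top(x-\gamma(u))$. This function has $d$ variables and smoothness $s$, and it is affine in $x$. Its multilevel expansion has about $2^{kd}$ coefficients at level $k$. Each coefficient is an inner product with a vector of length $\mathcal O(2^{-ks})$.

A decoder whose size does not involve $D$ finds the zero from these coefficients and evaluates $g$ there. Computing the coefficients exactly gives Theorem 4. For Theorem 5 we estimate each coefficient from a few randomly chosen coordinates of $x$. Most coefficients lie on the finest levels, where they are so small that a bounded number of coordinates suffices.

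### 3.2 Lower bounds

**Theorem 7.** Fix $d,q,\alpha,s$. There are $\tau,V,R,\varepsilon_0>0$ such that the following holds for all $D\ge d+2$ and $\varepsilon\le\varepsilon_0$.

(a) Suppose that every target in the model can be approximated uniformly to accuracy $\varepsilon$ by a net with at most $L$ layers and $P$ nonzero parameters, bounded by $B\ge1$. Then

$$PL\log(2BDP/\varepsilon)\gtrsim\Lambda_\infty.$$

(b) Suppose that, for every target and every probability measure $\mu$ on its tube, accuracy $\varepsilon$ in $L_1(\mu)$ is attained by a net with at most $L$ layers and $P$ nonzero parameters of arbitrary size. Then

$$PL\log(\varepsilon^{-1})\gtrsim\Lambda\qquad\text{and}\qquad P\gtrsim D\wedge\delta^{-\max\{d/s,\,2\}}.$$

The last inequality involves neither the depth nor a logarithm. Consider the setting of [5], with $d\neq2$ and $D\ge\varepsilon^{-\max\{d,2\}/\alpha}$. There the worst-case number of parameters for $L_p(\mu)$ approximation has the exact order $\varepsilon^{-\max\{d,2\}/\alpha}$. We do not close the logarithmic gaps in the other cases, and we do not optimize the constants in $d$ and $q$.

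## 4 Implications for empirical risk minimization

Let $X$ have an arbitrary law $\mu$ on $\mathcal M(q)$, and let $Y=f(X)+\zeta$ with independent standard Gaussian noise $\zeta$. We observe $N\ge2$ independent copies of $(X,Y)$. Let $\mathcal F_\varepsilon$ be the class of $[0,1]$-valued nets that satisfy (6) with the constant for $p=2$. Let $\hat\Phi_N$ minimize the empirical mean squared error over $\mathcal F_\varepsilon$ up to $1/N$.

**Theorem 8.** For every target in the model and every $\varepsilon\in[1/N,1/2]$,

$$\mathbb E\|\hat\Phi_N-f\|_{L_2(\mu)}^2\lesssim\varepsilon^2+\frac{\Lambda^+\log(DN)}N.$$

Conversely, in the setting of Theorem 7, suppose that $N\varepsilon^2\le\Lambda$. Then every estimator has risk $\gtrsim\varepsilon^2$ for some target and some $\mu$.

In the setting of [5] with $d\ge3$, balancing the two terms gives

$$\mathbb E\|\hat\Phi_N-f\|_{L_2(\mu)}^2\lesssim\Big(\frac{\log(DN)}N\Big)^{\frac{2\alpha}{2\alpha+d}},$$

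whereas [5, Theorem 9] carries a factor $D\log^3(D)$. Consistency thus only requires $\log D=o(N)$. For curves, the minimax rate is

$$\min\Big\{(\sqrt D/N)^{\frac{2\alpha}{2\alpha+1}},\ N^{-\frac{\alpha}{\alpha+1}}\Big\}$$

up to a factor $\log(DN)$. We make no claim about the cost of computing $\hat\Phi_N$.

## 5 Proofs for Section 3

Multiplying $\varepsilon$ by a constant changes $\Lambda_\infty$, $\Lambda$ and $\Lambda^+$ by constant factors. It therefore suffices to prove the upper bounds with error $C\varepsilon$ and the lower bounds with error $c\varepsilon$.

### 5.1 Proofs of Theorems 4 and 5 and Corollary 6

Fix $x_0\in\mathcal M$ and write $\bar x=(x-x_0,1)\in\mathbb R^{D+1}$. By Lemma 1, $|\bar x|\lesssim1$ on $\mathcal M(q)$.

**Patches.** Put $r=(1-q)\tau/(16\sqrt d)$ and $r_0=r\sqrt{(1-q)/8}$. Let $Z$ be a maximal $r_0$-separated subset of $\mathcal M$. It has boundedly many points. We say that $x\in\mathcal M(q)$ *belongs to the patch* $z\in Z$ if $|\pi_{\mathcal M}(x)-z|<r$. For $y,z\in Z$, the function

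$$b_{z,y}(x)=r_0^{-2}\big(|x-z|^2-|x-y|^2\big)$$

is the inner product of $\bar x$ with a vector of bounded length. By (3),

$$\max_{y\in Z} b_{z,y}(x)\ \begin{cases}\le2&\text{if }|\pi_{\mathcal M}(x)-z|\le r_0,\\ \ge6&\text{if $x$ does not belong to the patch }z.\end{cases} \tag{7}$$

For the second case, take $y$ within distance $r_0$ of $\pi_{\mathcal M}(x)$.

Fix a patch $z$, which we suppress in the notation. For $u\in[0,1]^d$, set

$$\gamma(u)=\gamma_z\big(r(2u-\mathbf 1)\big),\qquad F_x(u)=\kappa\,\gamma'(u)^\top(x-\gamma(u))=W(u)\bar x.$$

Here $\kappa$ is a constant and $W=\kappa\,[\gamma'^\top,\,-\gamma'^\top(\gamma-x_0)]$. The product rule and the Cauchy–Schwarz inequality give $\|W\|_{C^s}\lesssim1$.

Suppose that $x$ belongs to the patch. Then $\pi_{\mathcal M}(x)=\gamma(u^*)$ for some $u^*\in[0,1]^d$, and $F_x(u^*)=0$. The image of $\gamma$ has diameter at most $(1-q)\tau/4$, so (4) applies to all its points. Since $A(z)^\top(\gamma_z(\cdot)-z)$ is the identity, $\gamma_z$ does not decrease distances, and its Jacobian has singular values at least one. We can therefore fix $\kappa$ and $C_0$ so that

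$$2|u-u^*|_\infty\le|F_x(u)|_1\le C_0|u-u^*|_\infty\qquad\text{for all }u\in[0,1]^d. \tag{8}$$

**Measurements.** Let $\mathcal S_k$ be the space of continuous functions on $[0,1]^d$ that are polynomials of degree at most $\lceil s\rceil$ in each variable on every dyadic cube of side $2^{-k}$. These spaces are nested. Let $G_k$ be the grid of spacing $2^{-k}/\lceil s\rceil$, let $(\phi_{k,\xi})_{\xi\in G_k}$ be the Lagrange basis of $\mathcal S_k$, and let $I_k$ be the interpolation operator, with $I_{-1}=0$.

The basis functions are uniformly bounded, and only boundedly many of level $k$ are nonzero on any cube of that level. Since $I_k$ reproduces Taylor polynomials, $\sup|W-I_kW|\lesssim2^{-ks}$.

Choose $h=2^{-K}$ with $h^s\le\delta<(2h)^s$, and put

$$W_{k,\xi}=(I_kW-I_{k-1}W)(\xi),\qquad c_{k,\xi}(x)=W_{k,\xi}\,\bar x\in\mathbb R^d.$$

Then, for all $x\in\mathcal M(q)$,

$$|W_{k,\xi}|\lesssim2^{-ks},\qquad \sup_u\Big|F_x(u)-\sum_{k=0}^K\sum_{\xi\in G_k}c_{k,\xi}(x)\,\phi_{k,\xi}(u)\Big|\lesssim\delta. \tag{9}$$

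We call the entries of the $c_{k,\xi}$, over all patches, the *measurements of level $k$*. The $b_{z,y}$ count as measurements of level $0$. Thus level $k$ has $\lesssim2^{kd}$ measurements, each of the form $\langle w,\bar x\rangle$ with $|w|\lesssim2^{-ks}$.

The next lemma locates $u^*$ within a single cube. We write $u_Q$ for the lower corner of a cube $Q$.

**Lemma 9.** There is a smooth, compactly supported map $\rho$, depending only on the model parameters, with the following property. Let $x$ belong to the patch, let $Q\ni u^*$ be a dyadic cube of side $h$, and let $a^*$ list the values of $F_x/h$ on $G_K\cap Q$. Then

$$|u_Q+h\rho(a^*)-u^*|\lesssim\delta.$$

*Proof.* For $s=1$, take $\rho=0$. Let $s>1$. Write $\mathcal P_a:\mathbb R^d\to\mathbb R^d$ for the tensor polynomial with values $a$ on $G_0$. Let $\mathcal K$ be the compact set of those $a$ for which $\mathcal P_a(t)=E(t-t_0)$, where $t_0\in[0,1]^d$ and the matrix $E$ satisfies $2|t|_\infty\le|Et|_1\le C_0|t|_\infty$ for all $t$.

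For $a$ in a small open neighborhood of $\mathcal K$, the map $\mathcal P_a$ and its derivative are close on $[-1,2]^d$ to those of such an affine map. Hence

$$|\mathcal P_a(t)-\mathcal P_a(t')|_1\ge|t-t'|_\infty\qquad\text{on }[-1,2]^d.$$

Moreover, $t\mapsto t-E^{-1}\mathcal P_a(t)$ is a contraction of this cube into its interior. So $\mathcal P_a$ has exactly one zero in the cube, and this zero is smooth in $a$ by the implicit function theorem. Let $\rho(a)$ be the zero multiplied by a smooth cutoff that equals one near $\mathcal K$.

Put $t^*=(u^*-u_Q)/h$. On the unit cube, $F_x(u_Q+ht)/h$ differs from $F_x'(u^*)(t-t^*)$ by $\mathcal O(h^{(s-1)\wedge1})$. By (8), $a^*$ is within this distance of $\mathcal K$. Thus, for $h$ below a constant,

$$|\rho(a^*)-t^*|_\infty\le|\mathcal P_{a^*}(t^*)|_1=h^{-1}|(I_KF_x-F_x)(u^*)|_1\lesssim h^{s-1}.$$

For larger $h$ the claim holds because $\rho$ is bounded. ∎

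**Proposition 10 (decoder).** Let $p'=\lceil3(sp+d+1)\rceil$. There is a $[0,1]$-valued net $\Psi$, with one input for each measurement, such that

$$L(\Psi)\lesssim1,\qquad P(\Psi)\lesssim h^{-d}+\varepsilon^{-d/\alpha},\qquad B(\Psi)\le\varepsilon^{-C},$$

and the following holds. Let $x\in\mathcal M(q)$. Suppose that each input of level $k$ is a random variable within $L_{p'}$-distance $\sigma_k$ of the corresponding measurement at $x$, where $\sum_k\sigma_k\lesssim\delta$. Then $\mathbb E|\Psi-f(x)|^p\lesssim\varepsilon^p$.

*Proof.* Denote the inputs by $\tilde c_{k,\xi}$ and $\tilde b_{z,y}$. Steps 1 to 4 are carried out for every patch.

**1. The perturbed function.** Truncate each entry of $\tilde c_{k,\xi}$ to the interval $[-C2^{-ks},C2^{-ks}]$, which contains the true value. This does not increase the errors. Define

$$\tilde F=\sum_{k\le K}\sum_{\xi\in G_k}\tilde c_{k,\xi}\,\phi_{k,\xi}.$$

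This function and its partial sums over $k$ are bounded by a constant. Call the dyadic cubes of side $h$ *fine*. For a fine cube $Q$, put $e_Q=\sup_Q|\tilde F-F_x|_1$. By (9) and Minkowski's inequality,

$$\|e_Q\|_{L_{p'}}\lesssim\delta. \tag{10}$$

Let $K_1=\lceil2K/3\rceil$ and $H=2^{-K_1}\asymp h^{2/3}$. Call the dyadic cubes of side $H$ *coarse*. Let $\mathcal E$ be the event that $e_Q\le H$ for all fine cubes of all patches, and that $|\tilde b_{z,y}-b_{z,y}(x)|\le1$ for all $y,z$. Since $\delta\lesssim h$, Markov's inequality gives

$$\mathbb P(\mathcal E^c)\lesssim h^{-d}(\delta/H)^{p'}\lesssim h^{p'/3-d}\le h^{sp}\le\varepsilon^p. \tag{11}$$

Whenever we describe the values computed in Steps 2 to 4, we assume that $\mathcal E$ holds and that $x$ belongs to the patch.

**2. Selecting boundedly many coarse cubes.** The *record* of a coarse cube $T$ consists of

- its corner $u_T$;
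- the values on $G_{K_1}\cap T$ of the partial sum of $\tilde F$ over $k\le K_1$;
- the coefficients $\tilde c_{k,\xi}$ with $K_1<k\le K$ and $\xi\in T$.

Entries are listed by their position relative to $u_T$. A record has $\lesssim(H/h)^d$ bounded entries. We also compute

$$\theta_T=H^{-1}|\tilde F(u_T)|_1-C_0-1.$$

Each point evaluation involves $\mathcal O(K)$ coefficients. So all records and all $\theta_T$ together cost $\lesssim h^{-d}+KH^{-d}\lesssim h^{-d}$ parameters.

By (8), $u^*\in T$ implies $\theta_T\le0$, and $\theta_T<2$ implies $2|u_T-u^*|_\infty<(C_0+4)H$. Color $T$ by the residue of the integer vector $u_T/H$ modulo $\lceil C_0\rceil+4$. There are boundedly many colors, and each contains at most one cube with $\theta_T<2$.

Apply Lemma 13 to each color, at total cost $\lesssim h^{-d}$. For each color we obtain a vector and a number $\chi\in[0,1]$. If $\chi>0$, the vector is exactly the record of a coarse cube. Every coarse cube containing $u^*$ is selected in this way, with $\chi=1$.

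**3. Candidates.** A fixed linear map, independent of $T$, takes the record of $T$ to the corners $u_Q$ and the nodal values of $\tilde F$ on all fine cubes $Q\subset T$. It has $\lesssim(H/h)^{2d}\le h^{-d}$ bounded entries. Apply it to the vector of each color. This leaves $\lesssim h^{-d/3}$ fine cubes to process.

For each of them, let $a$ list the nodal values of $\tilde F/h$, and compute

$$\hat u_Q=u_Q+h\operatorname{clip}(\hat\rho(a))\in Q.$$

Here $\hat\rho$ is a net that approximates $\rho$ everywhere to accuracy $\delta$. To obtain it, truncate the argument to a fixed cube whose interior contains the support of $\rho$, and apply Lemma 3. Next compute $\hat F_Q$ with $|\hat F_Q-\tilde F(\hat u_Q)|_1\le\delta$. This is the evaluation of the polynomial $(a',t)\mapsto\mathcal P_{a'}(t)$ at the bounded argument $(ha,\operatorname{clip}(\hat\rho(a)))$.

Both maps are infinitely differentiable functions of boundedly many variables. Lemma 3, with a large fixed smoothness index, approximates them at bounded depth with $\lesssim\delta^{-d/(2s)}\lesssim h^{-d/2}$ parameters. The total cost is $\lesssim h^{-5d/6}$.

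If $u^*\in Q$, then $|a-a^*|\lesssim e_Q/h$. Lemma 9 and the Lipschitz continuity of $\rho$ then give

$$|\hat u_Q-u^*|\lesssim\delta+e_Q. \tag{12}$$

**4. Combining the candidates.** For $j=1,\dots,d$, give each candidate the score

$$S_{Q,j}=(\hat u_Q)_j-|\hat F_Q|_1.$$

Let $U_j$ approximate, to accuracy $\delta$, the maximum of $\chi\wedge(S_{Q,j})_+$ over all colors and their candidates. Lemma 14 with $b=\lceil h^{-d/2}\rceil$ and $\ell=\lceil2s/d\rceil$ does this with $\lesssim h^{-5d/6}$ parameters.

Colors with $\chi=0$ contribute $0\le u_j^*$. For the other colors, let $\Delta_Q$ be the $\ell_\infty$-distance from $u^*$ to $Q$. The lower bound in (8) gives

$$S_{Q,j}\le u_j^*+|\hat u_Q-u^*|_\infty-2|\hat u_Q-u^*|_\infty+e_Q+\delta\le u_j^*+e_Q-\Delta_Q+\delta.$$

A fine cube $Q\ni u^*$ occurs with $\chi=1$. For this cube, (12) and the upper bound in (8) give $S_{Q,j}\ge u_j^*-C(\delta+e_Q)$. Hence

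$$|U-u^*|_\infty\lesssim\delta+\nu,\qquad\text{where }\nu=\max_Q(e_Q-\Delta_Q)_+. \tag{13}$$

The maximum in $\nu$ runs over all fine cubes of the patch, so $\nu$ is also defined outside $\mathcal E$. By (10), Markov's inequality and $\delta\lesssim h$,

$$\mathbb E\nu^p\le\sum_Q\mathbb E\big[e_Q^p\,\mathbf 1\{e_Q>\Delta_Q\}\big]\lesssim\delta^p\sum_Q\min\big\{1,(h/\Delta_Q)^{d+1}\big\}\lesssim\delta^p. \tag{14}$$

**5. The output.** By Lemma 3, a net $\hat g_z$ with $\lesssim\varepsilon^{-d/\alpha}$ parameters approximates $g\circ\gamma$ to accuracy $\varepsilon$. For each patch put $Y_z=\operatorname{clip}(\hat g_z(\operatorname{clip}U))$, and define

$$\Psi=\Big(\max_{z\in Z}\big\{Y_z-(\max_{y\in Z}\tilde b_{z,y}-3)_+\big\}\Big)_+\in[0,1].$$

On $\mathcal E$, (7) shows that every patch to which $x$ does not belong contributes a negative number. Every other patch contributes at most $Y_z$. A patch whose center is within $r_0$ of $\pi_{\mathcal M}(x)$ contributes exactly $Y_z$. So $|\Psi-f(x)|$ is at most the largest value of $|Y_z-f(x)|$ among the patches to which $x$ belongs.

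For each of these patches, (13) gives

$$|Y_z-f(x)|\lesssim\varepsilon+(\delta+\nu)^{\alpha\wedge1}\qquad\text{on }\mathcal E.$$

Outside $\mathcal E$, the error of $\Psi$ is at most one. The claim now follows from (11), (14) and Jensen's inequality. Every step has bounded depth and weights bounded by a power of $\varepsilon^{-1}$. ∎

**Proof of Theorem 4.** Compute all $\lesssim h^{-d}$ measurements exactly in the first layer. This takes $\lesssim Dh^{-d}$ parameters of size $\lesssim\sqrt D$. Then apply Proposition 10 with $p=1$ and $\sigma_k=0$. ∎

For Theorem 5 we replace this first layer by a sparse random one.

**Lemma 11.** For $w\in\mathbb R^{D+1}$ and $m\in\mathbb N$, there is a random net $\Theta$ with finitely many realizations such that, for all $x$,

$$\|\Theta(x)-\langle w,\bar x\rangle\|_{L_{p'}}\lesssim|w|\,|\bar x|\,m^{-1/2}.$$

It has bounded depth, $P(\Theta)\lesssim m$ and $B(\Theta)\lesssim1+|w|\sqrt{Dm}$.

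*Proof.* By scaling, assume $|w|=1$. Let $\lambda=((D+1)m)^{-1/2}$. Draw an index $i$ with probability $w_i^2$, and form $\mathbf 1\{|w_i|\ge\lambda\}\,\bar x_i/w_i$. This variable has second moment at most $|\bar x|^2$. Its mean differs from $\langle w,\bar x\rangle$ by at most $\lambda|\bar x|_1\le|\bar x|m^{-1/2}$.

The average of $m$ independent copies therefore has mean squared error at most $\sigma^2=2|\bar x|^2/m$. It is an affine function of $x$ with at most $m+1$ nonzero parameters, all of size at most $\lambda^{-1}$.

Let $\Theta$ be the median of $2p'+1$ independent averages. Its error can exceed $t\sigma$ only if the errors of $p'+1$ averages do. By Chebyshev's inequality, this has probability at most $2^{2p'+1}t^{-2p'-2}$. Integrating the tail proves the claim. ∎

**Proof of Theorem 5.** Index the levels by $j=K-k$. Level $j$ has $\lesssim h^{-d}2^{-jd}$ measurements, with vectors of length $\lesssim\delta2^{js}$. Set

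$$J=K\wedge\Big\lceil\frac{\log_2D}{2s}\Big\rceil,\qquad S=\sum_{j=0}^J2^{j(2s-d)/3},\qquad\lambda_j=S^{-1}2^{j(2s-d)/3}.$$

Note that $2^{2sJ}\asymp D\wedge\delta^{-2}$.

For $j\le J$, apply Lemma 11 to each measurement with $m_j=\lceil2^{2sj}\lambda_j^{-2}\rceil$. The error at level $j$ is $\lesssim\delta\lambda_j$, and these errors sum to $\lesssim\delta$. The number of parameters is

$$\lesssim h^{-d}\sum_{j\le J}2^{j(2s-d)}\lambda_j^{-2}=h^{-d}S^3.$$

Levels $j>J$ exist only if $D\le2^{2sJ}$. We compute them exactly, at cost

$$\lesssim Dh^{-d}2^{-Jd}\le h^{-d}2^{J(2s-d)}\le h^{-d}S^3.$$

Finally,

$$S^3\asymp\begin{cases}1,&d>2s,\\ (J+1)^3,&d=2s,\\ (D\wedge\delta^{-2})^{1-\frac d{2s}},&d<2s.\end{cases}$$

Since $J+1\lesssim\log(\varepsilon^{-1})$ and $m_j\le\varepsilon^{-C}$, composing with the decoder gives (6). Proposition 10 gives the pointwise error bound. Integrating it against $\mu$ and choosing the best realization gives the last assertion. ∎

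**Proof of Corollary 6.** Take $p=1$ in Theorem 5. At each point, the error exceeds $4\varepsilon$ with probability at most $1/4$. For the median of an odd number $m$ of independent copies, this probability is at most $e^{-m/8}$ by Hoeffding's inequality. A union bound shows that $m\asymp\log(2n)$ copies suffice for all of $\mathcal A$. Compute the median to accuracy $\varepsilon$ by Lemma 14, with $b=\lceil\varepsilon^{-d/\alpha}\rceil$ and $\ell=\lceil\alpha/d\rceil$. ∎

### 5.2 Proof of Theorem 7

Put $D'=D-d-1\asymp D$, and identify $\mathbb R^{D'}$ with the last $D'$ coordinates of $\mathbb R^D$. We build hard targets by tilting small pieces of a fixed manifold into these coordinates.

**Lemma 12.** For suitable $\tau,V,R$, the following holds.

(i) Let $m$ be an integer with $1\le m\le D'\wedge\delta^{-2}$. There are $n\asymp m^{-d/(2s)}\delta^{-d/s}$ points $x_i$, differing only in their first $d$ coordinates, together with numbers $y_i$ and constants $\beta,c_*\asymp1$, with the following property. For all unit vectors $\omega_1,\dots,\omega_n\in\mathbb R^{D'}$, there is a target $f_\omega$ in the model whose tube contains $x_i+\beta e$ for every $i$ and every unit vector $e\in\mathbb R^{D'}$, and

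$$f_\omega(x_i+\beta e)=y_i+c_*\varepsilon\sqrt m\,\langle e,\omega_i\rangle\qquad\text{whenever }\sqrt m\,|\langle e,\omega_i\rangle|\le1. \tag{15}$$

(ii) There are $\asymp\varepsilon^{-d/\alpha}$ points, differing only in their first $d$ coordinates, on which targets in the model take every pattern of values $\frac12\pm c\varepsilon$.

*Proof.* Fix a smooth, compact, connected hypersurface $\Sigma\subset\mathbb R^{d+1}$ without boundary that coincides with $\mathbb R^d\times\{0\}$ inside $B_3(0)$. Fix a smooth function $\psi:\mathbb R^{d+1}\to[-1,1]$, supported in $B_1(0)$, with $\psi(t)=t_1$ for $|t|\le1/2$.

For (i), define $h$ by $h^s=\delta\sqrt m$, so that $\delta\le h\le1$. Choose $n\asymp h^{-d}$ points $u_i\in\Sigma\cap B_1(0)$ that are $3h$-separated, and put

$$\varphi_\omega(u)=h^{s+1}\sum_i\psi\Big(\frac{u-u_i}h\Big)\omega_i,\qquad\mathcal M_\omega=\{(u,\varphi_\omega(u)):u\in\Sigma\}.$$

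The summands have disjoint supports, so $\|\varphi_\omega\|_{C^{s+1}}$ is bounded in terms of $d$ and $s$. This bounds the volume of $\mathcal M_\omega$.

Taylor's formula for $\Sigma$ and $\varphi_\omega$ gives $|(I-\Pi(v))(y-v)|\le C|y-v|^2$ for all $v,y\in\mathcal M_\omega$. By Federer's criterion [6, Theorem 4.18], the reach is at least $\tau_0=1/(2C)$.

Take $\tau\le\tau_0$ so small that each set $\mathcal M_\omega\cap B_{\tau/4}(z)$ lies over one chart of a fixed finite atlas of $\Sigma$. If $\Xi$ is the resulting parametrization, then $\gamma_z=\Xi\circ(A(z)^\top(\Xi-z))^{-1}$. The map being inverted has $d$ variables, a bounded $C^{s+1}$ norm and, by Lemma 1, a Lipschitz inverse. Hence $\|\gamma_z'\|_{C^s}$ is bounded independently of $D$, $h$ and $\omega$.

With a small constant $c$, define $g$ at the point over $u$ by

$$\tfrac12+c\varepsilon\sum_i\psi\Big(\frac{u-u_i}\delta\Big)\quad\text{if }\alpha\le1,\qquad\qquad\tfrac12+c\,u^{(1)}\quad\text{if }\alpha>1,$$

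where $u^{(1)}$ is the first coordinate. Since $\alpha\le s+1$, the norms $\|g\circ\gamma_z\|_{C^\alpha}$ are bounded.

Let $x_i=(u_i,0)$ and $\beta=(q\tau_0\wedge1)/2$. For $|t|\le h/2$, the manifold coincides with the plane $\{(u_i+t,\,h^st_1\omega_i):t\in\mathbb R^d\times\{0\}\}$. The foot of the perpendicular from $x_i+\beta e$ to this plane has $t=(t_1,0,\dots,0)$, where

$$t_1=\frac{\beta h^s\langle e,\omega_i\rangle}{1+h^{2s}}.$$

We have $|t_1|<h/2$, and the perpendicular has length at most $\beta<q\tau_0$. So $x_i+\beta e$ lies in the tube, and the foot is its projection. Under the condition in (15), $|t_1|\le\delta/2$. Then $g$ at the foot equals $g(x_i)+c(\varepsilon/\delta)t_1$, and $g(x_i)$ does not depend on $\omega$. This is (15).

For (ii), use the manifold $\Sigma\times\{0\}$, choose the $u_i$ for $h=\varepsilon^{1/\alpha}$, and take $g=\frac12+2c\varepsilon\sum_i\pm\psi((u-u_i)/h)$. Evaluate at the points $u_i+(h/2,0,\dots,0)$.

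By Lemma 1, all these tubes lie in a ball of radius independent of $D$. One fixed dilation and translation moves them into $[0,1]^D$ and changes only the constants. ∎

We record a consequence. In (i), take $\omega_i=m^{-1/2}\sum_{j\le m}\pm e_j$, where the $e_j$ are the coordinate vectors of $\mathbb R^{D'}$. On the $nm\asymp m^{1-d/(2s)}\delta^{-d/s}$ points $x_i+\beta e_j$, the targets then take every pattern $y_i\pm c_*\varepsilon$. Choose $m=1$ if $d\ge2s$, and $m=D'\wedge\lfloor\delta^{-2}\rfloor$ otherwise. Taking the larger of this configuration and the one in (ii), we obtain:

**(S)** There are $n_*\asymp\Lambda$ points on which the targets realize every pattern of deviations $\pm c\varepsilon$ from fixed reference values. The points differ in at most $d+n_*$ coordinates.

**Proof of (a).** Take $m=1$. A volume argument gives a set $\Omega$ of at least $e^{cD}$ unit vectors in $\mathbb R^{D'}$ whose pairwise inner products are at most $1/2$. If $\omega,\omega'\in\Omega^n$ and $\omega_i\ne\omega_i'$, then (15) shows that $f_\omega$ and $f_{\omega'}$ differ by at least $c_*\varepsilon/2$ at $x_i+\beta\omega_i$.

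Nets that approximate these targets to accuracy $c_*\varepsilon/8$ are thus $c_*\varepsilon/4$-separated on $[0,1]^D$. By (5),

$$PL\log(2BDP/\varepsilon)\gtrsim Dn\asymp D\delta^{-d/s}.$$

The same argument with Lemma 12(ii) gives the term $\varepsilon^{-d/\alpha}$. ∎

**Proof of (b).** Let $\mu$ be uniform on the points in (S). A net with $L_1(\mu)$ error at most $c\varepsilon/4$ lies on the correct side of the reference value at three quarters of the points. A Hamming ball of radius $n_*/4$ has at most $2^{n_*}e^{-n_*/8}$ elements. So the nets must realize at least $e^{n_*/8}$ sign patterns.

We may assume $P\le n_*$, as otherwise the first inequality is clear. Absorb the constant coordinates into the biases and delete idle neurons. There remain $\exp(\mathcal O(P\log(2n_*)))$ possible wirings, each with $\mathcal O(P)$ parameters and neurons. By the growth function bound of [1], a fixed ReLU architecture of this size with $L$ layers realizes $\exp(\mathcal O(PL\log(2n_*P)))$ sign patterns on $n_*$ points. Hence $n_*\lesssim PL\log(2n_*)$. Since $\log(2n_*)\lesssim\log(\varepsilon^{-1})$, this is the first inequality.

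For the second inequality, use Lemma 12(i) in one of two ways.

- Take $m=1$ and $\omega_i=e_i$ for $i\le n\wedge D'$. Consider the pairs $x_i\pm\beta e_i$.
- Take $m=D'\wedge\lfloor\delta^{-2}\rfloor$ and $\omega_1=m^{-1/2}\sum_{j\le m}e_j$. Consider the pairs $x_1\pm\beta e_j$ for $j\le m$.

The larger family has $\gtrsim D\wedge\delta^{-\max\{d/s,2\}}$ pairs. The two points of a pair differ in a single coordinate, and different pairs use different coordinates. By (15), the target values within a pair differ by $2c_*\varepsilon$.

Let $\mu$ be uniform on these points. Suppose that fewer than half of the relevant coordinates carry a nonzero first-layer weight. Then the net is constant on half of the pairs, so its $L_1(\mu)$ error is at least $c_*\varepsilon/2$. ∎

## 6 Proofs for Section 4

**Proof of Theorem 8.** Apply the oracle inequality [14, Lemma 4] with covering radius $1/N$. It gives

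$$\mathbb E\|\hat\Phi_N-f\|_{L_2(\mu)}^2\lesssim\inf_{\Phi\in\mathcal F_\varepsilon}\|\Phi-f\|_{L_2(\mu)}^2+\frac{1+\log\mathcal N(1/N)}N,$$

where $\mathcal N$ is the uniform covering number of $\mathcal F_\varepsilon$. The approximation error enters only in $L_2(\mu)$, so Theorem 5 bounds the first term by $\varepsilon^2$. By (5) and (6), the second term is $\lesssim\Lambda^+\log(DN)/N$.

For the converse, let $\mu$ be uniform on the points in (S). Changing one sign changes the target by $4c^2\varepsilon^2/n_*$ in squared $L_2(\mu)$ distance. The Kullback–Leibler divergence between the two laws of the sample is $2c^2N\varepsilon^2/n_*\lesssim1$. By Assouad's lemma [19, Theorem 2.12], any estimator gets a constant fraction of the $n_*$ signs wrong in expectation, for some pattern. Its risk is therefore $\gtrsim\varepsilon^2$. ∎

## 7 Appendix

### 7.1 Proofs for Section 2.1

**Proof of Lemma 1.** Write $A=A(z)$. For $v,y\in\mathcal M\cap B_{\tau/4}(z)$, (2) gives

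$$|(I-\Pi(z))(y-v)|\le\frac{|y-v|^2}{2\tau}+\|\Pi(v)-\Pi(z)\|\,|y-v|\le\tfrac12|y-v|.$$

Hence $|A^\top(y-v)|\ge|y-v|/2$. So the map is an injective local diffeomorphism with a 2-Lipschitz inverse. Its image is open. It is also relatively closed in $B_{\tau/8}(0)$, because $\mathcal M$ is compact and the preimage of $u$ lies within $2|u|$ of $z$. It therefore contains that ball.

With $v=\gamma_z(u)$, we have

$$\gamma_z'(u)=\Pi(v)A\,(A^\top\Pi(v)A)^{-1},\qquad\|A^\top\Pi(v)A-I\|\le\tfrac14.$$

The bound on $\|\gamma_z'\|_{C^1}$ follows from (2).

The set $\mathcal M\cap B_{t/2}(z)$ contains $\gamma_z(B_{t/4}(0))$ and so has volume $\gtrsim t^d$. This gives the packing bound. Together with connectedness, it also gives $\operatorname{diam}\mathcal M\lesssim1$.

Finally, let $y$ be a point of $\mathcal M$ farthest from $v$. Then $v-y$ is normal at $y$, and (2) yields $\tau_{\mathcal M}(y)\le|v-y|/2$. Since the local reach is 1-Lipschitz, $\tau_{\mathcal M}(v)\le\frac32\operatorname{diam}\mathcal M$. This bounds the diameter of the tube. ∎

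**Proof of Lemma 2.** Put $e=v-y$. By (2), $|\langle x-v,e\rangle|\le\frac q2|e|^2$. Expanding $|x-y|^2$ gives (3). It also follows that $\langle x-y,e\rangle\ge(1-\frac q2)|e|^2$. Moreover,

$$|x-y|\le q\tau_{\mathcal M}(v)+|e|\le q\tau_{\mathcal M}(y)+2|e|.$$

Using (2) at $y$, we obtain

$$\langle\Pi(y)(x-y),e\rangle\ge\Big(1-\frac q2\Big)|e|^2-|x-y|\frac{|e|^2}{2\tau_{\mathcal M}(y)}\ge\Big(1-q-\frac{|e|}\tau\Big)|e|^2.$$

The Cauchy–Schwarz inequality gives (4). ∎

### 7.2 Two further ReLU constructions

**Lemma 13 (selection).** There is a net of bounded depth with $\mathcal O(n\ell)$ parameters of size $\mathcal O(1+C_1)$ that maps $n$ pairs $(a_i,\theta_i)\in[-C_1,C_1]^\ell\times\mathbb R$ to one pair $(a,\chi)$. Whenever at most one index has $\theta_i<2$, the output satisfies the following.

- We have $\chi\in[0,1]$, and $\chi=1$ if some $\theta_i\le0$.
- If $\chi>0$, then $a=a_i$ for the index with $\theta_i<2$.

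*Proof.* Put $t_i=C_1(\theta_i-1)_+$ and

$$\chi=\sum_i\big(1-(\theta_i)_+\big)_+,\qquad a=\sum_i\big[(a_i-t_i\mathbf 1)_+-(-a_i-t_i\mathbf 1)_+\big].$$

Indices with $\theta_i\ge2$ contribute to neither sum, which gives the first property. If $\chi>0$, the remaining index has $\theta_i<1$. Then $t_i=0$ and $a=a_i$. ∎

**Lemma 14 (order statistics).** Let $b,\ell\in\mathbb N$ and $1\le j\le n$. There is a net with $\mathcal O(\ell)$ layers and $\mathcal O(\ell bn)$ parameters of size $\mathcal O(n+b^\ell)$ that returns the $j$-th largest entry $y^*$ of every $y\in[0,1]^n$ up to an error $b^{-\ell}$.

*Proof.* Suppose that $|t-y^*|\le b\eta$, and set

$$t'=t-b\eta+\eta\sum_{i=-b}^{b-1}\operatorname{clip}\Big(1-j+\sum_{k=1}^n\operatorname{clip}\Big(\frac{y_k-t}\eta-i\Big)\Big).$$

The $i$-th term equals one if $y^*\ge t+(i+1)\eta$, and zero if $y^*\le t+i\eta$. It always lies in $[0,1]$. Hence $|t'-y^*|\le\eta$. One update has bounded depth and $\mathcal O(bn)$ parameters. Start from $t=0$ and use $\eta=b^{-1},\dots,b^{-\ell}$ in turn. ∎
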